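# On the Limits of Synopses for Distinct-Value Estimation: A Dichotomy for Set Expressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Synopses such as AKMV estimate the number of distinct values (DVs) in any compound partition, but their relative error deteriorates when the result is small compared with the union of the operands. We determine for which expressions this can be avoided. Fix a set expression over a domain of $n$ values. Call it *lattice-closed* if no Venn cell that it selects is an integer combination of cells that it rejects. For such an expression, given shared random hash functions, $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ bits per operand yield relative error $\varepsilon$. For every other set expression, we prove that $\Omega(\sqrt n)$ bits are needed just to decide whether the result is empty. This lower bound holds for all synopses, however they are computed, and even for interactive protocols. It covers expressions for which every two-party split is easy. The same criterion and bounds classify multiset expressions of bounded multiplicity when synopses must be mergeable or built in one scan of unsorted data. For unrestricted synopses of multisets, we give a group-theoretic criterion and prove it exact under a connectivity hypothesis.

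**Categories and Subject Descriptors:** H.2 [Database Management]: Miscellaneous

**General Terms:** Algorithms, theory

**Keywords:** distinct-value estimation, set expressions, communication complexity

## 1. INTRODUCTION

Query optimizers, data-integration tools and network monitors often need the number of distinct values in a combination of datasets that were summarized separately. Beyer et al. [3] gave a general solution. Their AKMV synopsis, with $k$ entries per partition, yields an unbiased estimate of the DV count $D_E$ of any multiset expression $E$. The variance is at most $D_ED_\cup/(k-2)$, where $D_\cup$ is the DV count of the union of the operands. If $D_E\ge\rho D_\cup$, then $k=O(1/(\varepsilon^2\rho))$ entries give relative error $\varepsilon$.

The dependence on $\rho$ matters for selective queries, such as those that count violations of a constraint. It is unavoidable for $A\cap B$ and $A\setminus B$, but a different synopsis removes it for the symmetric difference. A warehouse designer would like to know which of these behaviors a given expression has. For three or more operands, the standard way to prove a lower bound is to divide the operands between two parties. We show in Section 6 that this method cannot settle the question.

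We settle it for every fixed set expression. Record the membership of a value in the $m$ operands as a vector in $\{0,1\}^m$, and let $Z$ be the set of vectors that the expression rejects. If the integer lattice generated by $Z$ contains no further binary vector, then a small array of modular counters gives relative error $\varepsilon$, with no dependence on $\rho$.

Otherwise every method needs $\Omega(\sqrt n)$ bits, where $n$ is the domain size. Under the promise $D_E\ge\rho n$, for small $\rho$ and $\varepsilon$, it still needs
$$\Omega\big(\min\{\sqrt n,\ 1/(\varepsilon\sqrt\rho)\}\big)$$
bits. For these expressions, no synopsis improves more than quadratically on the worst-case number of AKMV entries. The formal statement is Theorem 4. Constants depend on the expression, and shared randomness is not charged.

Our main contribution is the lower bound. It assumes nothing about how synopses are built, and it allows the sites holding the operands to interact. We perturb the distribution of the data in a direction that introduces a selected cell. We then show that the acceptance probability of any short protocol remains under control even when the size of the perturbation is a complex number. The proof combines a recent gluing lemma of Braverman and Minzer [6] with a classical principle for separately analytic functions.

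For multisets of bounded multiplicity, the lattice criterion remains exact for synopses that are mergeable or built in one unsorted scan (Theorem 5). Unrestricted synopses of multisets can be exponentially smaller. For them we prove a dichotomy only when the rejected cells are pairwise connected (Theorem 6).

Section 2 reviews earlier work. Section 3 describes the synopsis used for the upper bounds, and Section 4 proves the general lower bound. Section 5 derives the classification theorems. Section 6 gives examples, and Section 7 concludes.

## 2. RELATED WORK

We discuss synopses, lower bounds, and the algebraic tools on which we build.

### 2.1 Synopses for Set Expressions

The estimators of Ganguly et al. [11] and Beyer et al. [3] handle general expressions, with errors that depend on the union. Linear sketches estimate the number of nonzero entries of a vector with relative error [9, 15, 23], and hence handle symmetric differences. Our upper bounds use familiar ingredients: subsampling at geometric rates [10] and random subproducts [1]. We have not optimized their logarithmic factors.

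### 2.2 Lower Bounds

Two-party disjointness requires $\Omega(n)$ bits [14]. Ganguly et al. [11] show that dependence on the union is necessary for intersection and difference, and Pagh et al. [18] obtain sharp bounds for summarizing intersections. Ghazi et al. [12] classify all permutation-invariant problems on two sets, up to polynomial factors and an additive logarithm. To our knowledge, no classification of set expressions for unrestricted synopses and arbitrarily many operands was known.

Li et al. [17] show that turnstile streaming algorithms can be replaced by linear sketches. Their argument needs correctness on very long streams with deletions, and the equivalence fails for restricted streams [13]. It does not apply to a synopsis computed from a stored set.

Our passage from analytic estimates to communication bounds follows the idea of Razborov [19], who approximated acceptance probabilities by low-degree polynomials. Sherstov [21] proved an $\Omega(\sqrt n)$ bound for number-on-the-forehead disjointness. For a fixed number of players, that bound is one instance of our Theorem 3.

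### 2.3 Cancelling Words

The words used in Section 4 appear as refutations of XOR games [2] and as Catalan identities in constraint satisfaction [5]. Brakensiek et al. [5] show that, over a binary alphabet, the associated closure is governed by Abelian groups. Lemma 6 is a form of their observation. Bhangale et al. [4] study multiwise correlations for distributions with no Abelian embedding.

The closest technique is that of Braverman and Minzer [6]. They convert a cancelling word into a terminating sequence of Cauchy–Schwarz steps, and so prove parallel repetition for XOR games. Lemma 2 and the doubling step in Theorem 2 are theirs. Their argument concerns a fixed distribution that contains every letter of the word. We must detect a letter that has probability zero or $O(1/n)$. This requires the complex perturbations introduced below, together with a way to control several of them at once.

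## 3. THE SUBPRODUCT SYNOPSIS

### 3.1 Cells and Protocols

Let $A_1,\dots,A_m$ be multisets over $\{1,\dots,n\}$, where $n\ge2$, with multiplicities at most $M$. The *cell* of a value is its vector of multiplicities in $\{0,\dots,M\}^m$. An expression $E$ is built from $\cup_{\mathrm m}$, $\cap_{\mathrm m}$ and $\setminus_{\mathrm m}$, which act on multiplicities by sum, minimum and truncated difference. When $M=1$ we also allow the ordinary set operators.

Whether a value occurs in the result depends only on its cell. The *zero set* $Z$ of $E$ consists of the cells for which it does not occur. Thus $0\in Z$, and $D_E$ counts the values whose cells lie outside $Z$. Let $L(Z)\subseteq\mathbb Z^m$ be the set of integer combinations of $Z$. We call $E$ *lattice-closed* if
$$L(Z)\cap\{0,\dots,M\}^m=Z.$$
This can be checked by integer linear algebra. Throughout, $E$ and $M$ are fixed, and implied constants may depend on them.

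In an *$s$-bit protocol*, site $i$ holds $A_i$. The sites share randomness and broadcast at most $s$ bits in total, over any number of rounds. The output is determined by the broadcasts and the shared randomness. Synopses of $s$ bits per operand give an $ms$-bit protocol. An estimate $\hat D$ has *relative error $\varepsilon$* if $|\hat D-D_E|\le\varepsilon D_E$ with probability at least $2/3$ on each input.

### 3.2 Construction and Estimation

A *separator* for $Z$ consists of finite groups $G_i$, maps $g_i\colon\{0,\dots,M\}\to G_i$, and a subgroup $H\le G_1\times\dots\times G_m$ such that
$$x\in Z\iff\big(g_1(x_1),\dots,g_m(x_m)\big)\in H.$$
Since $0\in Z$, we may replace $g_i(a)$ by $g_i(a)g_i(0)^{-1}$. Hence we assume $g_i(0)=1$, so that absent values can be skipped.

Set $\delta=\varepsilon/80$, $R=\lceil3/\delta^2\rceil$ and $B=\lceil\log_2(1/\delta)\rceil$. For each level $\ell=1,\dots,\lceil\log_2n\rceil+1$ we run $R$ independent *trials*. A trial samples each domain value with probability $2^{-\ell}$, and then draws $B$ independent uniformly random subsets of the sample. All sites use the same subsets.

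**Algorithm 1 (Subproduct Computation at Site $i$)**

```
1: for each random subset U, set register S[U] = 1
2: for each distinct value v of A_i, in increasing order, do
3:    a = multiplicity of v in A_i
4:    for each U containing v, set S[U] = S[U] * g_i(a)
5: end for
```

A trial is *positive* if, for one of its subsets, the tuple of the $m$ registers lies outside $H$. Let $Y_\ell$ be the fraction of positive trials at level $\ell$. Take the largest $\ell$ with $Y_\ell\ge1/8$, and return
$$\hat D=\frac{\ln(1-Y_\ell)}{\ln(1-2^{-\ell})}.$$
Return $0$ if there is no such level, and return $n$ if the chosen $Y_\ell$ equals $1$.

THEOREM 1. *If $Z$ has a separator and $0<\varepsilon\le1/2$, then the subproduct synopsis has $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ bits and gives relative error $\varepsilon$. Deciding whether $D_E=0$ takes $O(1)$ bits.*

PROOF. If all sampled cells lie in $Z$, the trial is negative. Otherwise let $g$ be the group element of the last sampled value whose cell is outside $Z$. For a random subset, the tuple of registers has the form $ug^eu'$. Here $u'\in H$, and $e$ is a fair bit independent of $u$. At most one of $u$ and $ug$ lies in $H$, so the subset reveals the value with probability at least $1/2$. Two random subsets of the whole domain therefore decide emptiness. Also, a trial misses a sampled value of the result with probability at most $\delta$.

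If $D_E=0$, the output is $0$. Otherwise put $p_\ell=1-(1-2^{-\ell})^{D_E}$, and choose $\ell_0$ with $1/4<D_E2^{-\ell_0}\le1/2$. We have $|E[Y_\ell]-p_\ell|\le\delta$, $\mathrm{Var}[Y_\ell]\le p_\ell/R$, and $\sum_{\ell\ge\ell_0}p_\ell\le1$. By Chebyshev's inequality, with probability at least $2/3$,
$$|Y_\ell-p_\ell|\le2\delta\quad\text{for all }\ell\ge\ell_0.$$

Assume this event. Since $p_{\ell_0}>0.22$ and $p_\ell\le1/16$ for $\ell\ge\ell_0+3$, the chosen level lies between $\ell_0$ and $\ell_0+2$. At that level $2^\ell<16D_E$, and both $p_\ell$ and $Y_\ell$ are below $0.52$. Hence
$$|\hat D-D_E|\le2^\ell\,|\ln(1-Y_\ell)-\ln(1-p_\ell)|\le16D_E\cdot5\delta=\varepsilon D_E.\qquad\square$$

### 3.3 Modular Counters

LEMMA 1. *There is an integer $q$, depending only on $m$ and $M$, such that every lattice-closed expression has a separator with $G_i=\mathbb Z_q$ and $g_i(a)=a\bmod q$.*

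PROOF. Let $L$ be a lattice generated by cells, and let $x\notin L$ be a cell. In the finitely generated Abelian group $\mathbb Z^m/L$, only $0$ is divisible by every positive integer. So $x\notin L+q'\mathbb Z^m$ for some $q'\ge1$. Let $q$ be a common multiple of these integers over the finitely many pairs $(L,x)$, and take $H=L(Z)\bmod q$. □

In this case each register counts, modulo $q$, the items that fall in a random subset. One synopsis serves all lattice-closed expressions with the given $m$ and $M$. It can be built in any order, it is merged under $\cup_{\mathrm m}$ by addition, and it supports deletions.

## 4. A LOWER BOUND FOR ALL PROTOCOLS

In this section we allow any finite collection of sites, each with a finite alphabet. A cell is a tuple with one symbol per site. If there are no sites, there is one empty cell.

### 4.1 Cancelling Words

A string *cancels* if it can be erased by repeatedly deleting two equal adjacent symbols. Equivalently, read it with a stack, popping when the next symbol equals the top and pushing otherwise. The string cancels exactly when the stack ends empty. Its *height* is the sequence of stack sizes. We order the heights of strings of a given length lexicographically.

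The height of a cancelling string determines a noncrossing pairing of the positions. Each pair $(j,k)$ consists of a push $j$ and the later pop $k$ that removes it, and $j$ and $k$ have opposite parity. Write $a(j)=a(k)=j$.

A *cancelling word* is a sequence of cells $c_1,\dots,c_N$, with $N\ge2$, in which the row $c_{1,i}\cdots c_{N,i}$ of every site $i$ cancels. We require $N$ to be even, which is automatic if there is a site. The height of the word is the largest height of a row. A word with no sites is ranked below all others.

LEMMA 2 (after [6, Lemma 3.3]). *Let a cancelling word have at least one site. Let $h$ be its height, and let $a$ come from the pairing of $h$. If row $i$ has height $h$, then $c_{l,i}=c_{a(l),i}$ for all $l$. Otherwise the string $c_{a(1),i}\cdots c_{a(N),i}$ cancels and has height less than $h$.*

PROOF. The first claim is immediate. In the second case, the new string is constant on the pairs of a noncrossing pairing, so it cancels.

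Let $l$ be the first position at which the height of row $i$ differs from $h$. Since $h$ is maximal, row $i$ pops at $l$ while $h$ pushes, and so $a(l)=l$. Before $l$, row $i$ pairs positions exactly as $h$ does. Therefore the new string agrees with row $i$ in its first $l$ symbols, and its height also falls below $h$ at position $l$. □

### 4.2 Invisible Perturbations

A *product test* on $n$ cells $x^1,\dots,x^n$ is a function
$$F(x^1,\dots,x^n)=\prod_i f_i(x^1_i,\dots,x^n_i),$$
where the $f_i$ are complex-valued and $|f_i|\le1$. For a complex measure $T$ on cells, put
$$\langle F,T^{\otimes n}\rangle=\sum_{x^1,\dots,x^n}F(x^1,\dots,x^n)\prod_{v=1}^nT(x^v),
\qquad
\Phi(T)=\sup_{n\ge0,\ F}|\langle F,T^{\otimes n}\rangle|.$$
The quantity $\Phi(T)$ is at least $1$ and may be infinite. For every probability measure $\nu$ and $0\le\lambda\le1$,
$$\Phi\big(\lambda T+(1-\lambda)\nu\big)\le\Phi(T).\tag{1}$$
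To see this, expand the tensor power according to which positions use $\nu$, and fix the cells at those positions. What remains of $F$ is a product test on the other positions.

Call a real measure $d$ *invisible at* a probability measure $\mu$ if there are $r>0$ and $K<\infty$ such that

1. $\mu+td$ is a probability measure for $0\le t\le r$, and
2. $\Phi(\mu+wd)\le K$ for all complex $w$ with $|w|\le r$.

The measure $d$ may put positive mass outside the support of $\mu$. By (1), invisibility at $\mu$ implies invisibility at every probability measure whose support contains that of $\mu$.

We need to combine several invisible perturbations. Inequality (1) handles only one complex coefficient at a time. The following elementary case of the Bernstein–Siciak cross theorem [22] removes this restriction. Its constants do not depend on the degree.

LEMMA 3. *For each $k$ there are $r_k,C_k>0$ with the following property. Let $p(w_1,\dots,w_k)$ be a polynomial. Suppose that $|p|\le K$ whenever one variable has modulus at most $2$ and the others lie in $[0,1]$. Then $|p|\le C_kK$ whenever all variables have modulus at most $r_k$.*

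PROOF. Substitute $w_l=(2+\zeta_l+\zeta_l^{-1})/4$ to obtain a Laurent polynomial $\sum_{e\in\mathbb Z^k}p_e\zeta^e$. If $|\zeta_l|=1$ then $w_l\in[0,1]$, and if $|\zeta_l|\in\{1/2,2\}$ then $|w_l|\le2$. Cauchy's estimate gives $|p_e|\le K2^{-|e_l|}$ for each $l$. Hence $|p_e|\le K2^{-\|e\|_1/k}$.

If every $\zeta_l$ lies in the annulus $2^{-1/(2k)}<|\zeta|<2^{1/(2k)}$, it follows that
$$|p|\le K\sum_{e\in\mathbb Z^k}2^{-\|e\|_1/(2k)}=:C_kK.$$
The image of this annulus under the substitution is open and contains $0$, the image of $-1$. □

LEMMA 4. *If $d_1,\dots,d_k$ are invisible at $\mu$, then $\Phi(\mu+\sum_lw_ld_l)$ is bounded on a neighborhood of $0$ in $\mathbb C^k$.*

PROOF. Choose $r$ and $K$ that work for every $d_l$, and write
$$\mu+\sum_lw_ld_l=\frac1k\sum_l(\mu+kw_ld_l).$$
Suppose that one $w_l$ has modulus at most $r/k$ and the others lie in $[0,r/k]$. Then the other summands are probability measures, so (1) bounds $\Phi$ by $K$. Now rescale the variables by $r/(2k)$, and apply Lemma 3 to each polynomial $\langle F,(\mu+\sum_lw_ld_l)^{\otimes n}\rangle$. □

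### 4.3 Cancelling Words Are Invisible

For a cancelling word $c_1,\dots,c_N$, define
$$\mu=\frac1{N-1}\sum_{l<N}\delta_{c_l},\qquad d=\sum_{l\le N}(-1)^l\delta_{c_l},\tag{2}$$
where $\delta_c$ is the point mass at $c$. The last letter need not lie in the support of $\mu$.

THEOREM 2. *For every cancelling word, $d$ is invisible at $\mu$.*

PROOF. Condition 1 holds because $N$ is even. For condition 2, fix $N$ and use induction on the height of the word, allowing any number of sites. With no sites, $d=0$ and there is nothing to prove.

Otherwise let $h$ be the height. Let $I$ be the set of sites whose rows have height $h$, and let $J$ be the set of remaining sites. Below, $P=(j,k)$ ranges over the pairs of $h$, and $P_0$ is the pair with $k=N$. Put $\sigma_P=(-1)^k$ and
$$(\lambda_P,\beta_P)=\begin{cases}\big(\tfrac2{N-1},\tfrac12\big)&P\ne P_0,\\[2pt]\big(\tfrac1{N-1},0\big)&P=P_0,\end{cases}
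\qquad\alpha_P=\beta_P+\frac{\sigma_Pw}{\lambda_P}.$$
The weights $\lambda_P$ sum to $1$, and
$$\mu+wd=\sum_P\lambda_PT_P,\qquad T_P=(1-\alpha_P)\delta_{c_j}+\alpha_P\delta_{c_k}.$$

*Doubling.* Factor a product test as $F=F_IF_J$, and draw pairs $P_1,\dots,P_n$ independently with weights $\lambda_P$. By Lemma 2, the sites in $I$ see the same symbols at both ends of a pair. So $F_I$ is determined by $P_1,\dots,P_n$. The Cauchy–Schwarz inequality gives
$$
|\langle F,(\mu+wd)^{\otimes n}\rangle|^2
\le E\,\big|\langle F_J,T_{P_1}\otimes\dots\otimes T_{P_n}\rangle\big|^2
=\langle F_J\otimes\overline{F_J},\,S_w^{\otimes n}\rangle.\tag{3}
$$
Here $S_w=\sum_P\lambda_P\,T_P\otimes\overline{T_P}$, viewed as a measure on the cells of a new system with two copies of each site in $J$. The function $F_J\otimes\overline{F_J}$ is a product test for that system. It therefore suffices to bound $\Phi(S_w)$ for small $|w|$.

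*Expanding the doubled measure.* Let $[l,l']$ be the point mass at the cell $(c_l|_J,\,c_{l'}|_J)$. Define
$$d_1=\sum_{l\le N}(-1)^l[l,a(l)],\qquad d_2=\sum_{l\le N}(-1)^l[a(l),l],\qquad d_3=\sum_{l\le N}(-1)^l[l,l],$$
$$Q_P=[j,j]-[j,k]-[k,j]+[k,k].$$
We have
$$T_P\otimes\overline{T_P}=[j,j]+\alpha_P\big([k,j]-[j,j]\big)+\overline{\alpha_P}\big([j,k]-[j,j]\big)+|\alpha_P|^2Q_P.$$
Since $j$ and $k$ have opposite parity, summing over pairs gives
$$S_w=S_0+wd_1+\bar wd_2+\sum_P\lambda_P\big(|\alpha_P|^2-\beta_P^2\big)Q_P.\tag{4}$$
Similarly $d_3-d_1-d_2=\sum_P\sigma_PQ_P$. Since $\sigma_{P_0}=1$, this identity lets us eliminate $Q_{P_0}$ from (4). Thus $S_w-S_0$ is a linear combination of
$$d_1,\quad d_2,\quad d_3,\quad Q_P\ \ (P\ne P_0),\tag{5}$$
with coefficients that tend to $0$ with $w$. By Lemma 4, it remains to show that each measure in (5) is invisible at the probability measure $S_0$.

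*The measures $d_1,d_2,d_3$.* Each is the alternating sum of a word of length $N$ in the new system. Every row of these words is either an old row from $J$ or its modification in Lemma 2. So all three words cancel and rank below $h$.

The support of $S_0$ contains the cell $[j,j]$ for every pair, and all four cells of every pair other than $P_0$. It therefore contains the first $N-1$ letters of each of the three words. The induction hypothesis shows that $d_1,d_2,d_3$ are invisible at $S_0$.

*The measures $Q_P$.* Let $P\ne P_0$, and let $\nu$ be the average of its four point masses. Encode $j$ and $k$ by $1$ and $-1$. Then $\nu+wQ_P$ is the image of the measure $(1+4w\xi\xi')/4$ on pairs $(\xi,\xi')\in\{\pm1\}^2$. On $n$ positions, a product test pulls back to $f(\xi)g(\xi')$ with $|f|,|g|\le1$. In terms of Fourier coefficients on $\{\pm1\}^n$, its value is
$$\sum_{V\subseteq\{1,\dots,n\}}(4w)^{|V|}\hat f(V)\hat g(V).$$
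For $|w|\le1/4$, this has modulus at most $1$ by Cauchy–Schwarz and Parseval. Hence $Q_P$ is invisible at $\nu$, and so at $S_0$. □

### 4.4 From Invisibility to Communication

Fix a cancelling word, with $\mu$ and $d$ as in (2). For a protocol that accepts or rejects, let $A(t)$ be its acceptance probability when the $n$ cells are drawn independently from $\mu+td$.

LEMMA 5. *There are $\tau,C>0$, depending only on the word, such that every $s$-bit protocol satisfies*
$$|A(t')-A(t)|\le C(s+1)\,\big|\sqrt{t'}-\sqrt t\,\big|\qquad(0\le t,t'\le\tau/2).$$

PROOF. Take $r$ and $K\ge e$ from Theorem 2, and put $\tau=r/4$. For fixed shared randomness, the indicator of each transcript is a product test, and there are at most $2^s$ transcripts. So $A$ is a polynomial with $|A(w)|\le K2^s$ for $|w|\le r$.

Let $b=\ln(K2^s)\ge1$ and $g(\theta)=A(\tau\sin^2\theta)$. On the real axis $|g|\le1$. On the strip $|\mathrm{Im}\,\theta|\le1$ we have $|\sin\theta|<2$, and so $|g|\le e^b$. Hadamard's three-lines theorem gives $|g(\theta)|\le e^{b|\mathrm{Im}\,\theta|}$ on the strip. Cauchy's estimate on discs of radius $1/b$ then gives $|g'|\le eb$ on the real axis.

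Finally, for $t\le\tau/2$, the derivative of $\theta=\arcsin\sqrt{t/\tau}$ with respect to $\sqrt t$ is at most $\sqrt{2/\tau}$. □

For a set $Z$ of cells, let $\overline Z$ be the set of cells that end a cancelling word whose other letters lie in $Z$. The word $z,z$ shows that $Z\subseteq\overline Z$.

THEOREM 3. *Let $y\in\overline Z\setminus Z$. For an input in $(Z\cup\{y\})^n$, let $D$ be the number of occurrences of $y$. There are constants $c,\rho_0>0$, depending only on $Z$ and $y$, such that the following hold.*

*(a) Every $s$-bit protocol that decides whether $D=0$ with probability at least $2/3$ has $s+1\ge c\sqrt n$.*

*(b) Let $0<\varepsilon\le1/4$ and $0<\rho\le\rho_0$. Every $s$-bit protocol that estimates $D$ with relative error $\varepsilon$ whenever $D\ge\rho n$ has*
$$s+1\ge c\,\min\Big\{\sqrt n,\ \frac1{\varepsilon\sqrt\rho}\Big\}.$$

PROOF. Use a word witnessing $y\in\overline Z$. Under $\mu+td$, the count $D$ is binomial with parameters $n$ and $t$. By decreasing $c$, we may assume that $n$ is large.

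For (a), accept when the answer is $D>0$. Then $A(0)\le1/3$ and $A(3/n)\ge\frac23(1-e^{-3})$. These differ by more than $1/4$, and Lemma 5 gives the bound.

For (b), take $\rho_0=\tau/16$ and set
$$t=\max\{2\rho,\ 480/n\},\qquad\eta=\max\big\{\varepsilon,\ \sqrt{30/(tn)}\big\},\qquad t'=(1+3\eta)^2t.$$
Then $\eta\le1/4$ and $t'\le4t\le\tau/2$. Under either parameter, Chebyshev's inequality puts $D$ within a factor $1\pm\eta$ of its mean with probability at least $29/30$. In that event $D\ge\rho n$.

Accept when the estimate exceeds $(1+\eta)^2tn$. Since $(1-\eta)(1+3\eta)>1+\eta$, this rule identifies the parameter with probability at least $\frac{29}{30}\cdot\frac23$. Hence $A(t')-A(t)>1/4$. On the other hand,
$$\sqrt{t'}-\sqrt t=3\eta\sqrt t\le3\max\big\{\varepsilon\sqrt{2\rho},\ \sqrt{30/n}\big\}.$$
Lemma 5 completes the proof. □

The theorem also holds for quantum protocols without prior entanglement. Expanding each of the $s$ transmitted qubits in the standard basis writes the acceptance probability as a sum of $4^s$ product tests [16], which is all that Lemma 5 needs. Distributed Grover search [8] decides emptiness with $O(\sqrt n\log n)$ qubits. The exponent in (a) is therefore optimal for an argument that also applies to quantum protocols.

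## 5. CLASSIFYING EXPRESSIONS

It remains to relate $\overline Z$ to the existence of a separator. We treat sets first, and then multisets under two models of synopsis construction.

### 5.1 Set Expressions

LEMMA 6 (cf. [5]). *If $0\in Z\subseteq\{0,1\}^m$, then every binary vector in $L(Z)$ lies in $\overline Z$.*

PROOF. Write such a vector $y$ as a signed sum of elements of $Z$, with repetitions. After inserting copies of $0$, we have $y=z_1-z_2+\dots+z_{N-1}$ with $N$ even. Every row of the word $z_1,\dots,z_{N-1},y$ then has even length and alternating sum zero.

Deleting equal adjacent symbols preserves both properties. A binary string of length $2k$ with no equal neighbors has alternating sum $\pm k$. So every row reduces to the empty string. □

We can now state our main result.

THEOREM 4. *Fix a set expression $E$ in any number of operands, and let $0<\varepsilon\le1/4$.*

*(a) If $E$ is lattice-closed, then $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ bits of modular counters per operand estimate $D_E$ with relative error $\varepsilon$. Emptiness can be decided with $O(1)$ bits.*

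*(b) Otherwise every protocol, and hence every synopsis, needs $\Omega(\sqrt n)$ bits to decide emptiness or to achieve relative error $\varepsilon$. Under the promise $D_E\ge\rho n$, where $0<\rho\le\rho_0(E)$, relative error $\varepsilon$ with $s$ bits requires*
$$s+1=\Omega\big(\min\{\sqrt n,\ 1/(\varepsilon\sqrt\rho)\}\big).$$

PROOF. Part (a) follows from Lemma 1 and Theorem 1. For (b), Lemma 6 gives a cell $y\in\overline Z\setminus Z$. On inputs whose cells lie in $Z\cup\{y\}$, the count $D$ of Theorem 3 equals $D_E$. An estimate with relative error less than $1$ also decides emptiness. □

### 5.2 Multisets in a Synopsis Warehouse

Call an $s$-bit synopsis a *warehouse synopsis* if either of the following holds.

- It is built with $s$ bits of state in one scan of the items, and its guarantee holds for every scan order.
- Synopses of two multisets can be merged into an $s$-bit synopsis of their $\cup_{\mathrm m}$, and its guarantee holds however an operand is split and merged.

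Neither condition requires support for deletions. The AKMV synopsis has both properties, as do the modular counters of Section 3.3.

THEOREM 5. *Fix a multiset expression $E$ and a multiplicity bound $M$. If $E$ is lattice-closed, the bounds of Theorem 4(a) are achieved by a warehouse synopsis. Otherwise the lower bounds of Theorem 4(b) hold for every warehouse synopsis.*

PROOF. The upper bound follows from Lemma 1 and Theorem 1. For the lower bound, split each operand into $M+1$ duplicate-free pieces held at separate sites. Passing the synopsis from piece to piece gives a protocol with $m(M+1)s$ bits.

Let $\pi\colon\mathbb Z^{m(M+1)}\to\mathbb Z^m$ add the coordinates in the block of each operand. Let $Z'$ be the set of binary vectors that $\pi$ maps into $Z$. Choose a cell $y\in L(Z)\setminus Z$ and a binary vector $y'$ with $\pi(y')=y$. By Lemma 6 and Theorem 3, it suffices to show that $y'\in L(Z')$.

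Since $\pi(Z')=Z$, some $u\in L(Z')$ has $\pi(u)=y$. Each block of $y'-u$ sums to zero. If $z_i=0$ for all $z\in Z$, then block $i$ of both $y'$ and $u$ vanishes. Otherwise some $z\in Z$ has $1\le z_i\le M$. For any two positions in block $i$, this $z$ has two binary lifts that differ only by moving a $1$ between those positions. Thus $L(Z')$ contains every zero-sum integer vector supported on that block. It follows that $y'-u\in L(Z')$. □

### 5.3 Multisets with Unrestricted Synopses

A synopsis computed from sorted data can treat multiplicities as unrelated symbols, and it can use non-Abelian groups. The lattice then no longer decides the question. Call $Z$ *pairwise connected* if, for all $i\ne j$, the edges $\{(z_i,z_j):z\in Z\}$ form a connected bipartite graph on the symbols that they use.

THEOREM 6. *Let $Z$ be the zero set of an expression with $m\ge2$ operands and multiplicity bound $M$.*

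*(a) If $\overline Z\ne Z$, the lower bounds of Theorem 4(b) hold for every protocol.*

*(b) If $\overline Z=Z$ and $Z$ is pairwise connected, then $Z$ has a separator, and the upper bounds of Theorem 1 hold.*

PROOF. Part (a) is Theorem 3. For (b), let $\Sigma_i=\{z_i:z\in Z\}$. Let $W_i$ be the free product of groups of order two indexed by $\Sigma_i$, so that a string cancels exactly when its product is $1$. Regard the cells in $\prod_i\Sigma_i$ as elements of $\Gamma=\prod_iW_i$, and let $\Lambda$ be the subgroup generated by $Z$. Since $\overline Z=Z$, no other cell lies in $\Lambda$.

We use a standard commutator argument for subdirect products [7]. Let $W_i^+$ be the subgroup of even-length words, and let $j\ne i$. The products $zz'$ with $z,z'\in Z$ and $z_j=z'_j$ have $j$th coordinate $1$. By connectivity, their $i$th coordinates generate $W_i^+$. So for each $j\ne i$, we can choose an element of $\Lambda$ with $j$th coordinate $1$ and any prescribed $i$th coordinate in $W_i^+$. The iterated commutator of these $m-1$ elements is trivial outside coordinate $i$. Hence $\Lambda$ contains the normal subgroup
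$$\Delta=\prod_i\gamma_{m-1}(W_i^+),$$
where $\gamma_k$ denotes the $k$th term of the lower central series.

The group $\Gamma/\Delta$ has a finitely generated nilpotent normal subgroup with quotient $\mathbb Z_2^m$, so it is polycyclic. By Mal'cev's theorem [20], every subgroup of a polycyclic group is an intersection of subgroups of finite index. There is therefore a finite-index normal subgroup $\Gamma_0$ of $\Gamma$ such that $\Lambda\Gamma_0$ contains no cell outside $Z$.

Take $G_i=W_i/(W_i\cap\Gamma_0)$, and let $H$ be the image of $\Lambda$. This separates $Z$ from the other cells of $\prod_i\Sigma_i$. Finally, add to each $G_i$ a direct factor $\mathbb Z_2$ on which $H$ is trivial, and send all multiplicities outside $\Sigma_i$ to its generator. □

## 6. EXAMPLES

### 6.1 Familiar Expressions

Union has $Z=\{00\}$ and symmetric difference has $Z=\{00,11\}$, so both are lattice-closed. The zero sets of intersection and difference generate $\mathbb Z^2$, so neither is lattice-closed. Counting violations of the constraint "$A$ is the disjoint union of $B$ and $C$" gives $Z=\{000,110,101\}$. This is the set of binary solutions of $x_1=x_2+x_3$. The whole constraint thus has small synopses, although its consequence $B\cap C=\emptyset$ does not.

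### 6.2 Two-Party Splits Do Not Suffice

Arrange nine sets in a $3\times3$ array. For a permutation $\sigma$ of three elements, let $p_\sigma$ be its matrix with the diagonal entries complemented, so that $p_{\mathrm{id}}=0$. Let $Z$ contain all the $p_\sigma$ except that of one transposition. Let $E$ be the union of all Venn cells outside $Z$.

The three even permutations and the three odd permutations give the same sum of $p_\sigma$. The omitted cell therefore lies in $L(Z)$, and Theorem 4 gives an $\Omega(\sqrt n)$ bound.

Now divide the nine sets between two parties in any way. Form the bipartite graph whose vertices are the two parties' views and whose edges are the cells of $Z$. Distinct permutations agree in at most one place. So among any three of our cells, each differs from both of the others at some common entry. The graph consequently has no path with three edges, and it is a disjoint union of stars.

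Each party can replace its view of a value by the name of its star, or by an error symbol of its own if the view does not occur. Then $D_E$ is the Hamming distance between the two resulting strings. Every two-party split is therefore easy.

### 6.3 Sorting Can Save Exponentially

Let $A\ominus B=(A\setminus_{\mathrm m}B)\cup_{\mathrm m}(B\setminus_{\mathrm m}A)$, and let $M\ge2$. The expression
$$\big((A\ominus B)\cup_{\mathrm m}C\big)\ \cap_{\mathrm m}\ \big((A\ominus C)\cup_{\mathrm m}B\big)\ \cap_{\mathrm m}\ \big((B\ominus C)\cup_{\mathrm m}A\big)$$
rejects exactly the cells $(a,a,0)$, $(a,0,a)$ and $(0,a,a)$. Their lattice contains $(2,0,0)$, so warehouse synopses need $\Omega(\sqrt n)$ bits.

However, map $0$ to zero and each $a\ge1$ to the $a$th basis vector of $\mathbb Z_2^M$. A cell is rejected exactly when its three images sum to zero. This is a separator, so a sorted scan achieves any fixed relative error with $O(\log n)$ bits.

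### 6.4 Number-on-the-Forehead Disjointness

Let each cell describe a vector $u\in\{0,1\}^m$, with site $i$ seeing every bit except $u_i$. Start with the one-letter word consisting of the all-ones vector. For $j=1,\dots,m$, prepend a reversed copy of the current word with bit $j$ set to $0$. Step $j$ makes row $j$ cancel and preserves the cancellation of earlier rows. The all-ones vector occurs only at the end. Theorem 3 thus recovers the $\Omega(\sqrt n)$ bound of [21] for fixed $m$. A linear classical bound in the generality of Theorem 3 would improve the best bound known to us for this problem when $m\ge3$.

## 7. SUMMARY AND CONCLUSIONS

We have determined which fixed set expressions admit small relative-error synopses. They are exactly the lattice-closed ones, and for a given number of operands one array of modular counters serves them all. Every other set expression requires $\Omega(\sqrt n)$ bits, even with unlimited computation and interaction. The same criterion applies to multiset expressions of bounded multiplicity in a synopsis warehouse.

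Three limitations remain. For classical synopses, there is a quadratic gap between our lower bound and the cost of AKMV or of storing the data. Our constants depend on the expression, and the induction gives poor values for them. Finally, for unrestricted synopses of multisets, we have not shown that $\overline Z=Z$ yields a separator without pairwise connectivity. This is closely related to the question in [5] of whether embeddings into infinite groups can always be made finite.
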